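# A Classification of Regret Rates for Piecewise-Stationary Multi-Objective Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-objective bandits whose Bernoulli reward model changes abruptly within a known class. We determine the minimax Pareto regret, up to a constant factor, for every compact class whose positive gaps are bounded away from zero. With $T$ rounds and $S\ge2$ adaptively chosen stationary segments, the regret is either zero or of order $S(\log^{(r)}(T/S))^{1/k}$, where $\log^{(r)}$ is the $r$-fold iterated logarithm. A finite recursion gives the integers $r\ge0$ and $k\ge1$. Every pair $(r,k)\neq(0,1)$ occurs with two objectives, even when the breakpoints are fixed in advance. In contrast, classes with a unique optimal arm per model have only the two familiar nonzero rates, $\sqrt{ST}$ and $S\log(T/S)$. We also obtain a necessary and sufficient condition for logarithmic regret, and a policy that does not need to know $S$.

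## I. Introduction

In a multi-objective multi-armed bandit (MoMAB), an agent repeatedly pulls one of $K$ arms and observes a reward vector. The Pareto regret [2] charges each pull by the distance of the arm's mean from the Pareto front. Conflicting objectives, such as data rate and detection probability in a joint communication and sensing system, typically put several arms on the front. The agent can sample all of them at no cost. In [3] and [4], the authors relate Pareto regret to the regret of the individual objectives, in adversarial and stationary environments respectively.

In a piecewise-stationary environment, the $T$ rounds split into $S$ segments on which the means are constant. For one objective, [5] proves that a change on a rarely sampled arm can force regret $\Omega(\sqrt T)$. The policies of [6] and [7] resample such arms and obtain bounds that scale as $\sqrt{ST}$ up to logarithmic factors.

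Smaller regret is known under particular assumptions. In [8], the authors prove logarithmic bounds when all arms change together, and [9] does so for decreasing rewards. For satisficing regret, [10] proves the bounds $\Omega(S\log(T/S))$ and $O(S\log T)$.

Our starting point is the work of Rezaei Balef and Maghsudi [1]. Their policy samples an optimistic Pareto front and restarts when it detects a change, with no forced exploration. They state regret bounds of order $S\log(T/S)$ for known $S$ and $S\log T$ for unknown $S$. In view of [5], such bounds require a restriction on the possible models, because the changed arm may hardly ever be pulled. Their approach nevertheless raises a question specific to problems with several optimal arms: *how much protection against changes does free observation of the Pareto front provide?* To our knowledge, no earlier work characterizes the achievable regret as a function of the model class.

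We answer this question for all compact classes with a positive minimum gap. The possible nonzero rates against adaptive breakpoints are exactly

$$
S\big(\log^{(r)}(T/S)\big)^{1/k},\qquad r\ge0,\quad k\ge1,\quad (r,k)\ne(0,1).
$$

Thus infinitely many rates lie between the square-root rate and the rate stated in [1], and infinitely many lie below the latter. For breakpoints fixed in advance, the polynomial rates and the condition for logarithmic regret are unchanged, and every listed rate still occurs.

The result is similar in spirit to the classification of finite partial monitoring games into four rates [11]. Several ingredients have precedents. Alternatives that agree on the sampled arms are central in [12], and our first elimination steps correspond to the hidden change of [5]. Our test is one excursion of a cumulative sum statistic [13]. Geometrically spaced action probabilities appear in concurrent games [14], and tuning by the number of restarts is used in [7].

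## II. Safe Sampling Policy for MoMAB

A *model* is a tuple $\mu=(\mu_a)_{a\in[K]}$ with $\mu_a\in(0,1)^D$. Pulling arm $a$ returns $D$ independent Bernoulli rewards with mean vector $\mu_a$.

**Definition 1** (Pareto Gap [2]). The gap of arm $a$ is

$$
\Delta_a(\mu)=\max_{b\in[K]}\ \min_{d\in[D]}\ (\mu_b^d-\mu_a^d)\ \ge 0 .
$$

The arms with zero gap are *optimal*, and they form the Pareto front $\mathcal A^*(\mu)$. The regret is the expected sum of the gaps of the pulled arms, each evaluated in the model of its round.

**Definition 2** (Separated Class). A nonempty compact set $\mathcal M\subset(0,1)^{K\times D}$ is *separated* if, for some $\varepsilon>0$, every gap of every model in $\mathcal M$ is either $0$ or at least $\varepsilon$.

Every finite class is separated. If one arm is optimal in all models, the minimax regret is zero. From now on, $\mathcal M$ is a separated class with no such arm. The agent knows $\mathcal M$, and all models belong to it.

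### A. The Index of a Class

**Definition 3** (Chain and Core). For $P\subseteq[K]$, let

$$
F_\mu(P)=\bigcap\{\mathcal A^*(\nu):\ \nu\in\mathcal M,\ \nu_a=\mu_a\text{ for all }a\in P\}.
$$

The *chain* of an arm set $A$ at $\mu$ is given by $P_0=A$ and $P_{j+1}=P_j\cap F_\mu(P_j)$. It is constant from step $K$ on. Its limit $G(A,\mu)=P_K$ is the *core*.

The set $F_\mu(P)$ consists of the arms that must be optimal as long as the arms in $P$ have the same means as in $\mu$. It grows with $P$. The core $G$ satisfies $G\subseteq F_\mu(G)\subseteq\mathcal A^*(\mu)$.

We order the pairs $(r,k)$ of integers $r\ge0$, $k\ge1$ lexicographically and write $(r,k)^+=(r+1,k)$. For $x\ge1$, let

$$
L(x)=1+\ln x,\qquad g_{(r,k)}(x)=\big(L^{(r)}(x)\big)^{1/k},
$$

where $L^{(r)}$ is the $r$-fold composition and $L^{(0)}(x)=x$. Larger pairs give more slowly growing functions.

**Definition 4** (Index). Let $b\in A$, and let $(P_j)$ and $G$ be the chain and core of $A$ at $\mu$. If $b\in P_{k-1}\setminus P_k$, set $\iota(A,\mu,b)=(0,k)$. If $b\in G$, set

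$$
\iota(A,\mu,b)=\min_{\nu:\ G\not\subseteq\mathcal A^*(\nu)}\ \max\Big\{\iota(G,\nu,b),\ \max_{a\in G:\ \nu_a\ne\mu_a}\iota(G,\nu,a)^+\Big\}. \tag{1}
$$

The index of the class is $\iota(\mathcal M)=\min_{\mu}\max_{b}\iota([K],\mu,b)$.

The minimum in (1) is over a nonempty set, because $b$ is not always optimal. The inner maximum is over a nonempty set, because $G\subseteq F_\mu(G)$. The recursion terminates, because $G(G,\nu)\subseteq G\cap\mathcal A^*(\nu)\subsetneq G$. In particular, an arm has index at least $(1,1)$ exactly when it belongs to the core.

### B. Safe Sampling

**Definition 5** (Safe Routine). A *routine on $A$* is a possibly randomized policy that pulls only arms in $A$ and stops within a bounded number of rounds. It is *$\rho$-safe* if the following holds at the start of every round, given any past, and for every $\nu\in\mathcal M$: if the model is $\nu$ from then on, the expected remaining regret is at most $\rho$.

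The index measures the cost of collecting samples safely. Algorithm 1 treats the two cases of Definition 4 separately.

If $b$ is outside the core, the algorithm monitors the sets of the chain at geometrically increasing frequencies. Any change that makes an arm of $P_j$ suboptimal is visible on $P_{j-1}$, which is tested only $\lambda$ times less often.

If $b$ is in the core $G$, write $\iota=\iota(A,\mu,b)$. By (1), every model $\nu$ with $G\not\subseteq\mathcal A^*(\nu)$ is of one of two kinds.

- *First kind:* $\iota(G,\nu,b)\ge\iota$. Under $\nu$, the agent can afford to finish collecting samples of $b$.
- *Second kind:* otherwise, some $a\in G$ has $\nu_a\neq\mu_a$ and $\iota(G,\nu,a)^+\ge\iota$. Under $\nu$, the agent can afford the logarithmically many samples of $a$ that refute $\mu$.

The algorithm uses finitely many representatives $\nu^1,\dots,\nu^J$ of these models, with arms $a_i$ for those of the second kind. Appendix C specifies them, the sample size $m=O(L(n))$, and the refutation rule.

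**Algorithm 1:** $\mathrm{Collect}(A,\mu,b,n)$

1. **If** $b\in P_{k-1}\setminus P_k$, set $\lambda=n^{1/k}$. Repeat the following *step* until $n$ steps are done or a test has rejected.
   - For each $j=0,\dots,k-2$, with probability $\lambda^{j+1-k}$, test $\mu$ on $P_j$ (Lemma 1).
   - Pull $b$.
2. **If** $b\in G$, repeat the following *pass* until $b$ has been pulled at least $n$ times, subcalls included, or $\mu$ has been refuted.
   - Pull $b$.
   - For each $\nu^i$ of the first kind, run $\mathrm{Collect}(G,\nu^i,b,n)$.
   - For each $\nu^i$ of the second kind, run $\mathrm{Collect}(G,\nu^i,a_i,m)$ and check whether its rewards refute $\mu$.

The stopping conditions are checked at the end of each step or pass.

**Theorem 1** (Cost of Safe Sampling). *Let $\iota=\iota(A,\mu,b)$, and let $N_b$ denote the number of pulls of $b$. There are constants $C,\delta>0$ with the following properties.*

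*(a) For every integer $n\ge1$, $\mathrm{Collect}(A,\mu,b,n)$ is a $Cg_\iota(n)$-safe routine on $A$. Under every fixed model within sup-distance $\delta$ of $\mu$, it achieves $N_b\ge n$ with probability at least $1/2$.*

*(b) For $\rho\ge1$, every $\rho$-safe routine on $A$ satisfies $g_\iota(1+\mathbb E_\mu N_b)\le C\rho$.*

## III. Piecewise-Stationary MoMABs

An environment selects a model for each of $T$ rounds, always using at most $S$ stationary segments. In the notation of [1], $S=\gamma_T+1$. Segments may have any length. An *adaptive* environment may use the past arms and rewards, whereas an *oblivious* one is a fixed sequence. We denote the corresponding minimax regrets by $R^{\rm ad}(T,S)\ge R^{\rm ob}(T,S)$. The symbol $\asymp$ hides positive factors that depend only on $\mathcal M$.

For each $\mu$, choose an arm $b(\mu)$ with $\iota([K],\mu,b(\mu))\ge\iota(\mathcal M)$. By compactness, finitely many of the open $\delta$-balls given by Theorem 1 cover $\mathcal M$. Let $\mathcal C$ be the set of their centers.

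**Algorithm 2:** Piecewise-stationary policy

For *cycles* $i=1,2,\dots$, until round $T$:

1. Set $n_i=\lceil T/S\rceil$ if $S$ is known, and $n_i=\lceil 4T/i\rceil$ otherwise.
2. For each $\mu\in\mathcal C$ in turn, run $\mathrm{Collect}([K],\mu,b(\mu),n_i)$.

**Theorem 2** (Classification). *Let $\iota(\mathcal M)=(r,k)$. For all $2\le S\le T$,*

$$
R^{\rm ad}(T,S)\ \asymp\ S\,\big(L^{(r)}(T/S)\big)^{1/k}.
$$

*Algorithm 2 with known $S$ attains this order.*

The index $(0,1)$ is impossible, since the chain of $[K]$ at $\mu$ has $P_1=\mathcal A^*(\mu)\neq\emptyset$.

**Definition 6** (Descent). Given models $\mu^r,\dots,\mu^0$, put $A_r=[K]$ and $A_{s-1}=G(A_s,\mu^s)$ for $s=r,\dots,1$. The models form an *$(r,k)$-descent* if the chain of $A_0$ at $\mu^0$ has $P_k=\emptyset$.

**Theorem 3** (Oblivious Breakpoints and Unknown $S$).

*(a) If $\mathcal M$ contains an $(r,k)$-descent, there is $c>0$ such that $R^{\rm ob}(T,S)\ge cS\,g_{(r,k)}(T/S)$ for $r+2\le S\le T$. In particular, if $\iota(\mathcal M)=(0,k)$, then*

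$$
R^{\rm ob}(T,S)\asymp S^{1-1/k}T^{1/k}\qquad(2\le S\le T).
$$

*(b) Let $\iota(\mathcal M)=(r,k)$. Against oblivious environments, Algorithm 2 with unknown $S$ has regret $O(S^{1-1/k}T^{1/k}+SL(T))$ if $r=0$, and $O(S\,g_{(r,k)}(T))$ if $r\ge1$.*

For fixed $\beta>0$ and $S\le T^{1-\beta}$, both bounds in (b) have the order in Theorem 2.

**Corollary 1** (Logarithmic Regret). *For either type of environment, regret $O(SL(T/S))$ is achievable if and only if every $\mu\in\mathcal M$ has a nonempty arm set $P$ with $P\subseteq F_\mu(P)$. Otherwise, one oblivious breakpoint forces regret $\Omega(T^{1/K})$.*

*Proof.* Since $F_\mu$ is monotone, such a set $P$ lies in every member of the chain of $[K]$. Conversely, a nonempty core is such a set. The condition is therefore equivalent to $\iota(\mathcal M)\ge(1,1)$. If it fails, the index is $(0,k)$ with $k\le K$. Apply Theorems 2 and 3(a). ∎

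## IV. Examples

**Unique Optimal Arms:** Suppose each model has exactly one optimal arm, as in a single-objective problem without ties. Let $b$ be optimal in $\mu$. The other arms have index $(0,1)$. If $b\notin F_\mu(\{b\})$, then $b$ has index $(0,2)$. Otherwise the core is $\{b\}$, and (1) gives index $(1,1)$. Hence the only rates are $\sqrt{ST}$ and $SL(T/S)$, and all other rates require several optimal arms.

**Global Changes:** Suppose any two models differ on every arm, as when a moving target affects every transmission power. Let $h$ be the least number of models whose Pareto fronts have no common arm. Then

$$
R^{\rm ad}(T,S)\asymp S\,L^{(h-1)}(T/S).
$$

To see this, let $h(A)$ be the least number of models such that no arm of $A$ is optimal in all of them, with $h(\emptyset)=0$. Here $G(A,\mu)=A\cap\mathcal A^*(\mu)$. For $G\ne\emptyset$, we have $h(G)=1+\min_\nu h(G\cap\mathcal A^*(\nu))$, with $\nu$ ranging as in (1). Induction gives $\max_b\iota(A,\mu,b)=(h(A\cap\mathcal A^*(\mu)),1)$, so $\iota(\mathcal M)=(h-1,1)$.

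The $h$ models form an $(h-1,1)$-descent, so the oblivious rate is the same for $S\ge h+1$. For instance, three fronts that intersect pairwise but have no common arm give a regret of order $S\log\log(T/S)$ for large $T/S$.

**A Trade-off Curve:** Fix $(r,k)\ne(0,1)$, and let $K=k+r$ and $D=2$. Call arms $1,\dots,k$ *basic* and the others *extra*. Arm $a$ has a nominal mean $(2a,-2a)$, a boosted mean $(2a+3,-2a+1)$, and an outage mean $(0,-2K-2)$. All means are nominal, with these exceptions:

- In $\nu^0$, arm $1$ is in outage.
- For $1\le i<k$, the model $\nu^i$ equals $\nu^0$ except that arm $i$ is boosted.
- For $1\le s\le r$, arm $k+s$ is in outage in $\mu^s$.

Map all coordinates into $(0,1)$ by one increasing affine map. Then slightly perturb the extra arms in all models, and all arms in the models $\mu^s$. Choose the perturbation so that each extra arm distinguishes all models, and every arm distinguishes each $\mu^s$ from every other model. Call the resulting class $\mathcal M_{r,k}$.

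**Theorem 4** (Every Index Occurs). *The class $\mathcal M_{r,k}$ has index $(r,k)$ and contains an $(r,k)$-descent. Thus both of its minimax regrets have order $S\,g_{(r,k)}(T/S)$ for $r+2\le S\le T$.*

For example, three arms and three models suffice for the rate $S^{2/3}T^{1/3}$.

## V. Conclusions

We determined the order of the minimax Pareto regret of every separated class under adaptive breakpoints. The order depends only on which arms are optimal in each model and on which arms distinguish each pair of models. The proofs of Theorems 1–3 apply to any continuous gap function with values in $\{0\}\cup[\varepsilon,1]$ for which each model has a zero-gap arm.

Our constants depend on the class, and we have not optimized them. For oblivious environments with $r\ge1$, the upper bound always holds, but we prove a matching lower bound only when the class contains a descent of the same type and $S\ge r+2$. The remaining oblivious cases and classes without a minimum gap are left open.

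## Appendix

### A. Conventions

We write $\|\cdot\|$ for the sup-norm and $\|\cdot\|_P$ for its restriction to the arms in $P$. Constants $c,C>0$ may change between lines and never depend on $n,\rho,S,T$. By compactness, there is $\kappa\in(0,1)$ such that every reward vector has probability at least $\kappa$, for every arm and model. For every $P$, the set

$$
\{\nu\in\mathcal M:\ P\not\subseteq\mathcal A^*(\nu)\}=\{\nu\in\mathcal M:\ \Delta_a(\nu)\ge\varepsilon\text{ for some }a\in P\} \tag{2}
$$

is compact.

Each $g_\iota$ is nondecreasing. For $x,y\ge1$,

$$
1\le g_\iota(x)\le x,\qquad g_\iota(yx)\le y\,g_\iota(x),\qquad g_{\iota^+}=g_\iota\circ L,\qquad g_\iota\le Cg_{\iota'}\ \text{ if }\iota\ge\iota'. \tag{3}
$$

These follow from $L(yx)\le yL(x)$ and $L(x)\le kx^{1/k}$. If $\iota>\iota'$, then $g_\iota(x)/g_{\iota'}(x)\to0$ as $x\to\infty$.

A safe routine remains safe if it is stopped earlier or continued from any past. When routines run in succession, their safety constants add.

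For $a\in P_j\setminus P_{j+1}$, Definition 3 provides a model that agrees with $\mu$ on $P_j$ and gives $a$ a gap of at least $\varepsilon$. We call it a *witness* for $a$.

### B. A Sequential Test

**Lemma 1** (Test). *Fix $\mu$, a nonempty arm set $P$, $\delta>0$ and $k\ge1$. For every $n\ge1$, there is a test that makes at most $CL(n)$ pulls, all in $P$, with the following properties. Under any fixed model $\nu$, its rejection probability $\alpha$ satisfies:*

1. *$\alpha\le1/(2Kn)$ if $\|\nu-\mu\|_P\le\delta$;*
2. *$\alpha\ge1/2$ if $\|\nu-\mu\|_P\ge3\delta$;*
3. *the expected number of pulls is at most $C(1+n^{1/k}\alpha)$.*

*Proof.* A *probe* pulls each arm of $P$ a constant number of times. By Hoeffding's inequality, we can choose this number so that the empirical means $\hat\nu$ satisfy $\|\hat\nu-\nu\|_P<\delta$ with probability at least $15/16$. The probe raises a flag if $\|\hat\nu-\mu\|_P>2\delta$. Let $p$ be the flag probability.

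Start a counter at $1$ and make successive probes. Add $1$ after a flag and subtract $1$ otherwise. Accept when the counter reaches $0$. Reject if it is still positive after $w=\lceil\log_2(2Kn)\rceil$ probes.

In case 1, $p\le1/16$. Rejection requires at least $w/2$ flags, so $\alpha\le2^w16^{-w/2}=2^{-w}$. In case 2, $p\ge15/16$. The walk ever reaches $0$ with probability $(1-p)/p\le1/15$.

For property 3, put $p_0=2^{-1-1/(2k)}<1/2$. If $p\le p_0$, the expected number of probes is at most $1/(1-2p_0)$. Suppose $p>p_0$. A fair walk from $1$ reaches $w+1$ before $0$ with probability $1/(w+1)$, so its rejection probability is at least that large. Each flag sequence of length $w$ is at least $(2p_0)^w$ times as likely under $p_0$ as under $1/2$. Since $\alpha$ increases with $p$,

$$
\alpha\ge\frac{2^{-w/(2k)}}{w+1}.
$$

The number of probes is therefore at most $w\le w(w+1)2^{w/(2k)}\alpha\le Cn^{1/k}\alpha$. ∎

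### C. Proof of Theorem 1

In both parts, we treat arms outside the core directly and arms in the core by induction on $|G(A,\mu)|$.

**Part (a), $b\in P_{k-1}\setminus P_k$.** For $1\le j\le k-1$, no model with $P_j\not\subseteq\mathcal A^*(\nu)$ agrees with $\mu$ on $P_{j-1}$. By (2), there is $\delta>0$ such that, for these $j$,

$$
P_j\not\subseteq\mathcal A^*(\nu)\quad\Longrightarrow\quad\|\nu-\mu\|_{P_{j-1}}\ge3\delta. \tag{4}
$$

Use this $\delta$ in the tests. There are at most $Kn$ tests. Under a model within $\delta$ of $\mu$, none rejects with probability at least $1/2$, and then $N_b\ge n$.

For safety, fix $\nu$ and put $\pi_j=\lambda^{j+1-k}$ for $0\le j\le k-1$. Let $\alpha_j$ be the rejection probability of the test on $P_j$. Let $\alpha$ be the probability that a step contains a rejection, so that $\pi_j\alpha_j\le\alpha$ for $j\le k-2$.

Call $j\in\{0,\dots,k-1\}$ *costly* if $P_j\not\subseteq\mathcal A^*(\nu)$. The test on $P_j$ incurs regret only if $j$ is costly. The final pull of $b$ does so only if $k-1$ is costly, and $\pi_{k-1}=1$. By property 3 of Lemma 1, the expected regret of a step is at most

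$$
C\sum_{j\text{ costly}}\pi_j+C\lambda\alpha .
$$

We have $\pi_0=\lambda/n$. If $j\ge1$ is costly, then (4) gives $\alpha_{j-1}\ge1/2$, and hence $\pi_j=\lambda\pi_{j-1}\le2\lambda\alpha$. Therefore

$$
\mathbb E_\nu[\text{regret of one step}]\le C\lambda\,(1/n+\alpha). \tag{5}
$$

From any past, finishing the current step takes at most $CL(n)\le C\lambda$ pulls. The expected number of further steps is at most $\min\{n,1/\alpha\}$. By (5), the routine is $C\lambda$-safe, and $\lambda=g_\iota(n)$.

**Part (a), $b\in G$.** Let $\mathcal N=\{\nu:G\not\subseteq\mathcal A^*(\nu)\}$. For $\nu\in\mathcal N$, the induction hypothesis applies to $(G,\nu,b)$ if $\nu$ is of the first kind, and to $(G,\nu,a)$ if it is of the second kind. Take an open ball around $\nu$ on which the resulting sampling guarantee holds. For the second kind, also require its radius to be at most $\|\nu_a-\mu_a\|/4$. By (2), finitely many of these balls cover $\mathcal N$. Their centers are $\nu^1,\dots,\nu^J$.

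For centers of the second kind, put $d_i=\|\nu^i_{a_i}-\mu_{a_i}\|>0$. Let $\delta=\min_i d_i/4$, or $\delta=1$ if there are no such centers, and set

$$
m=\Big\lceil\frac{\ln(8DJn)}{2\delta^2}\Big\rceil .
$$

Subcall $i$ *refutes* $\mu$ if it pulls $a_i$ at least $m$ times and the mean of its first $m$ rewards from $a_i$ is at distance at least $d_i/2$ from $\mu_{a_i}$.

Under a fixed model, we may draw these $m$ rewards before the subcall starts. By Hoeffding's inequality, their mean deviates from its expectation by $\delta$ or more with probability at most $1/(4Jn)$. Under a model within $\delta$ of $\mu$, refutation requires such a deviation. There are at most $n$ passes, so $N_b\ge n$ with probability at least $3/4$.

Each subcall is $Cg_\iota(n)$-safe. For the first kind, this follows directly from (3). For the second kind, the index $\eta$ of the subcall satisfies $\eta^+\ge\iota$, so

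$$
g_\eta(m)\le Cg_\eta(L(n))=Cg_{\eta^+}(n)\le Cg_\iota(n).
$$

Thus one pass is $Cg_\iota(n)$-safe.

Now fix any model $\nu$. If $\nu\notin\mathcal N$, there is no regret, since only arms in $G$ are pulled. Otherwise $\nu$ lies in the ball of some $\nu^i$. If $\nu^i$ is of the first kind, its subcall makes at least $n$ pulls of $b$ with probability at least $1/2$. If it is of the second kind, then $\|\nu_{a_i}-\mu_{a_i}\|\ge3d_i/4$, and its subcall refutes $\mu$ with probability at least $1/2-1/4$.

Hence each new pass is the last with conditional probability at least $1/4$. From any past, at most four further passes start in expectation. The routine is therefore $Cg_\iota(n)$-safe.

**Part (b).** Fix $\rho\ge1$. Let $M(A,\mu,b)$ be the supremum of $1+\mathbb E_\mu N_b$ over $\rho$-safe routines on $A$.

Run such a routine under $\mu$, and let $Y_j$ count its pulls outside $P_j$. These pulls cut the run into $1+Y_j$ possibly empty stretches inside $P_j$. Let $a\in P_j\setminus P_{j+1}$. Given the past at its start, a stretch has the same law under $\mu$ as under a witness for $a$. By safety, it contains at most $\rho/\varepsilon$ pulls of $a$ in conditional expectation. Hence

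$$
\mathbb E[1+Y_{j+1}]\le(1+K\rho/\varepsilon)\,\mathbb E[1+Y_j].
$$

Since $Y_0=0$, we obtain

$$
\mathbb E[1+Y_j]\le(1+K\rho/\varepsilon)^j. \tag{6}
$$

If $b\in P_{k-1}\setminus P_k$, then $N_b\le Y_k$, and (6) proves the claim.

Now let $b\in G=P_K$. Each stretch inside $G$ is a run of a $\rho$-safe routine on $G$. Thus

$$
M(A,\mu,b)\le(1+K\rho/\varepsilon)^K\,M(G,\mu,b). \tag{7}
$$

Let $\nu$ attain the minimum in (1), and define

$$
B=\{a\in G:\nu_a\ne\mu_a\},\qquad x=\lceil4M(G,\nu,b)\rceil,\qquad y=4\sum_{a\in B}M(G,\nu,a).
$$

Both $x$ and $y$ are finite by induction.

Continue any $\rho$-safe routine on $G$ from any past. By Markov's inequality, with $\nu$-probability at least $1/2$, it stops after fewer than $x$ further pulls of $b$ and at most $y$ further pulls in $B$. On this event, the likelihood ratio of $\mu$ to $\nu$ is at least $\kappa^y$. The event therefore has $\mu$-probability at least $\kappa^y/2$. Applying this at the start and after every $x$-th pull of $b$ gives

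$$
\mathbb P_\mu(N_b\ge ix)\le(1-\kappa^y/2)^i,\qquad\text{so}\qquad M(G,\mu,b)\le1+2x\kappa^{-y}.
$$

Together with (7), this yields

$$
L(M(A,\mu,b))\le C\max\Big\{\rho,\ L(M(G,\nu,b)),\ \max_{a\in B}M(G,\nu,a)\Big\}.
$$

Write $\iota=\eta^+$ and apply $g_\eta$. By (3),

$$
g_\iota(M(A,\mu,b))\le C\max\Big\{\rho,\ g_\iota(M(G,\nu,b)),\ \max_{a\in B}g_\eta(M(G,\nu,a))\Big\}.
$$

The choice of $\nu$ gives $\iota(G,\nu,b)\le\iota$ and $\iota(G,\nu,a)\le\eta$ for $a\in B$. By (3) and induction, the right-hand side is at most $C\rho$. ∎

### D. Proof of Theorem 2

Write $g=g_{\iota(\mathcal M)}$.

**Upper bound.** By Theorem 1(a), cycle $i$ is $Cg(n_i)$-safe. Under any fixed model, it lasts at least $n_i$ rounds with probability at least $1/2$. Let $N\le T$ be the number of cycles started.

Couple a cycle with a run in which the model stays frozen at its value at the start of the cycle. The two runs coincide until the current segment ends. Thus, with conditional probability at least $1/2$, cycle $i$ either lasts at least $n_i$ rounds or contains the last round of a segment.

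At most $S$ cycles have the second property. The number with the first property is at most $S$ when $n_i=\lceil T/S\rceil$, and at most $N/4$ when $n_i=\lceil4T/i\rceil$. So $\mathbb EN/2\le2S$ or $\mathbb EN/2\le S+\mathbb EN/4$, respectively. For both schedules,

$$
\mathbb EN\le4S. \tag{8}
$$

The starts of cycles and segments cut the horizon into at most $N+S$ pieces. Whether a piece starts at round $t$, and its model, are determined before that round is played. Gaps are nonnegative, so the regret of a piece is at most that of finishing the current cycle with the model frozen. For known $S$, the total regret is therefore at most

$$
C\,(\mathbb EN+S)\,g(\lceil T/S\rceil)\le CS\,g(T/S).
$$

**Lower bound for two segments.** Consider a policy for $n$ rounds whose worst regret over adaptive environments with at most two segments is $R$. We may describe it by the conditional law of its next arm given the history $H$ of arms and rewards. Some arm has probability at least $1/K$ in the first round and is suboptimal in some model. Hence

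$$
R\ge\varepsilon/K. \tag{9}
$$

Let $\rho=\max\{1,2R\}$. Let $V(H)$ be the maximum, over fixed models $\nu$, of the expected remaining regret after $H$. Stop the policy at the first history with $V(H)>\rho$, or after $n$ rounds. The result is a $\rho$-safe routine.

Let $\mu$ attain the minimum defining $\iota(\mathcal M)$. An adaptive environment can use $\mu$ until $V(H)>\rho$ and then switch permanently to a maximizing model. Thus $\rho\,\mathbb P_\mu(\text{early stop})\le R$. Under $\mu$, the routine therefore lasts $n$ rounds with probability at least $1/2$, and some arm $b$ has $\mathbb E_\mu N_b\ge n/(2K)$.

Since $\iota([K],\mu,b)\le\iota(\mathcal M)$, Theorem 1(b), (3) and (9) give $g(n)\le C\rho\le CR$.

**Concatenation.** Use $q=\lfloor S/2\rfloor$ blocks of length $n=\lfloor T/q\rfloor\ge T/S$, and keep the last model for any leftover rounds. Construct the environment block by block. Once the earlier blocks are specified, their outcome acts as internal randomness of a policy for the next block. The two-segment bound then supplies an environment for that block with regret at least $cg(n)$. The total is at least $cS\,g(T/S)$. ∎

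### E. Proof of Theorem 3

**Part (a).** We prove the following by induction on $s=0,\dots,r$.

*Claim.* For each $\rho\ge1$, there is an integer $\ell_s(\rho)\ge1$ with $g_{(s,k)}(\ell_s(\rho))\le C\rho$ and the following property. Suppose a routine on $A_s$ has total expected regret at most $\rho$ on every fixed sequence with at most $s+2$ segments. Then, under $\mu^s$, it makes at least $\ell_s(\rho)$ pulls with probability at most $1/2$.

Run such a routine under $\mu^s$, and let $(P_j)$ be the chain of $A_s$ at $\mu^s$. Define

$$
Q(P,\ell)=\sup_t\ \mathbb P(\text{rounds }t,\dots,t+\ell-1\text{ all take place and use arms in }P).
$$

Put $z=\lceil4K\rho/\varepsilon\rceil$ and fix $t$. Let $X$ count the pulls in $P_j\setminus P_{j+1}$ from round $t$ until the routine stops or pulls outside $P_j$. Switching at time $t$ to a witness for one of these arms does not change the law of this stretch. Hence $\mathbb EX\le|P_j\setminus P_{j+1}|\rho/\varepsilon$.

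Split the $z\ell$ rounds starting at $t$ into $z$ windows of length $\ell$. Let $Z$ count the windows consisting entirely of pulls in $P_{j+1}$. If all $z\ell$ rounds are pulls in $P_j$, then $X+Z\ge z$. Taking expectations gives

$$
Q(P_j,z\ell)\le Q(P_{j+1},\ell)+\frac{|P_j\setminus P_{j+1}|}{4K}.
$$

By iteration,

$$
Q(A_s,z^j\ell)\le Q(P_j,\ell)+\tfrac14. \tag{10}
$$

For $s=0$, we have $P_k=\emptyset$, so $\ell_0(\rho)=z^k$ proves the claim.

For $s\ge1$, put $\ell=\ell_{s-1}(4\rho)$, $p=\kappa^\ell/2$ and $u=\lceil2/p\rceil$. We show that $Q(A_{s-1},u\ell)\le1/4$. Fix $t$, and let $E_i$ be the event that the $i\ell$ rounds starting at $t$ are all pulls in $A_{s-1}$. Suppose $\mathbb P(E_u)>1/4$.

For $i<u$, condition on $E_i$, continue from round $t+i\ell$, and stop before the first pull outside $A_{s-1}$. With the past regarded as internal randomness, this is a routine on $A_{s-1}$. Since $\mathbb P(E_i)>1/4$, its regret is at most $4\rho$ on every fixed sequence with at most $s+1$ segments.

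By induction, it makes fewer than $\ell$ pulls with probability at least $1/2$ under $\mu^{s-1}$. By a change of measure, this probability is at least $p$ under $\mu^s$. Thus $\mathbb P(E_u)\le(1-p)^u\le e^{-2}<1/4$, a contradiction.

Since $P_K=A_{s-1}$, inequality (10) shows that $\ell_s(\rho)=z^Ku\ell$ has the required probability bound. Moreover, $L(\ell_s(\rho))\le C\max\{\rho,\ell\}$. By (3) and induction, $g_{(s,k)}(\ell_s(\rho))\le C\rho$. This proves the claim.

Now take a policy for $n$ rounds with worst regret $R$ over fixed sequences with at most $r+2$ segments. It always makes $n$ pulls, so $n<\ell_r(\max\{1,R\})$. The argument for (9) still applies, and we get $R\ge c\,g_{(r,k)}(n)$. Concatenating $\lfloor S/(r+2)\rfloor$ blocks as in Appendix D proves the lower bound.

If $\iota(\mathcal M)=(0,k)$, a model attaining this index has $P_k=\emptyset$ and is a $(0,k)$-descent. Theorem 2 supplies the matching upper bound.

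**Part (b).** We have $n_i\le4T$. By (8), the decomposition into pieces from Appendix D bounds the regret by $CS\,g_{(r,k)}(T)$. This settles the case $r\ge1$.

Let $r=0$, so that $k\ge2$. Consider the calls made directly by Algorithm 2. Those whose arm lies in the core have index at least $(1,1)$ and are $CL(T)$-safe. The same decomposition bounds their total regret by $CSL(T)$.

Every other call has index $(0,k')$ with $k'\ge k$. It consists of steps of at most $W$ rounds each, for an integer $W\le CL(T)$. Call a step starting at round $t$ *clean* if rounds $t,\dots,t+W-1$ lie in one segment. The other steps occupy at most $2WS$ rounds in total.

The environment is oblivious, so whether a step is clean is determined at its start. For a clean step, (5) holds with $\alpha$ equal to its conditional probability of containing a rejection. A call in cycle $i$ has at most $n_i$ steps, and at most one of them contains a rejection. Summing (5) shows that its clean steps have expected regret at most $Cn_i^{1/k'}\le Cn_i^{1/k}$, however many segments the call meets.

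By (8) and Jensen's inequality, all clean steps together contribute at most

$$
C\,\mathbb E\sum_{i\le N}(T/i)^{1/k}\le CT^{1/k}\,\mathbb E\big[N^{1-1/k}\big]\le CT^{1/k}S^{1-1/k}. \qquad ∎
$$

### F. Proof of Theorem 4

Within each model, different arms have different values in both coordinates, so a small perturbation preserves the fronts. The sets of suboptimal arms are $\{1\}$ in $\nu^0$, $\{2\}$ in $\nu^1$, $\{1,i+1\}$ in $\nu^i$ for $i\ge2$, and $\{k+s\}$ in $\mu^s$.

**A descent.** Every arm identifies $\mu^s$, so $G([k+s],\mu^s)=[k+s-1]$. For $0\le j<k$, the models that agree with $\nu^0$ on $\{j+1,\dots,k\}$ are $\nu^0,\dots,\nu^j$. Hence the chain of $[k]$ at $\nu^0$ is $P_j=\{j+1,\dots,k\}$, and $\mu^r,\dots,\mu^1,\nu^0$ is an $(r,k)$-descent. Comparing Theorems 2 and 3(a) as $T\to\infty$ gives $\iota(\mathcal M_{r,k})\le(r,k)$.

**The reverse inequality.** For a nonempty set $A$ with $s$ extra arms, let

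$$
v(A)=\begin{cases}(s,k)&\text{if $A$ contains all basic arms},\\ (s,1)&\text{if it contains some but not all},\\ (s-1,1)&\text{if it contains none}.\end{cases}
$$

We prove the following by induction on $|A|$. If $A\not\subseteq\mathcal A^*(\mu)$, then some $b\in A$ has $\iota(A,\mu,b)\ge v(A)$. Moreover, $b$ can be chosen to be an extra arm when $s\ge1$ and $\mu$ is one of the $\nu^i$.

Let $s=0$, so that $\mu$ is one of the $\nu^i$. If $A\neq[k]$, then $v(A)=(0,1)$ and there is nothing to prove. For $A=[k]$, the chain above gives $\iota([k],\nu^0,k)=(0,k)$. For $i\ge1$, arm $i$ is optimal in $\nu^i$ and identifies it. That arm is thus in the core and has index at least $(1,1)$.

Let $s\ge1$, and put $G=A\cap\mathcal A^*(\mu)$. If $G$ is empty, then $\mu$ is some $\mu^i$, $A=\{k+i\}$, and $v(A)=(0,1)$. Otherwise, some arm of $G$ identifies $\mu$, so $G$ is the core.

For each $\nu$ with $G\not\subseteq\mathcal A^*(\nu)$, induction supplies $a\in G$ with $\iota(G,\nu,a)\ge v(G)$. This arm distinguishes $\nu$ from $\mu$. That is automatic if either model is one of the $\mu^i$, and otherwise $a$ is an extra arm. By (1), every $b\in G$ has $\iota(A,\mu,b)\ge v(G)^+$.

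It remains to check that $v(G)^+\ge v(A)$.

- If $\mu$ is one of the $\mu^i$, then $G$ is $A$ with one extra arm removed, and equality holds.
- If $\mu$ is one of the $\nu^i$, then $G$ keeps all $s$ extra arms. If it also contains a basic arm, then $v(G)^+\ge(s+1,1)>v(A)$.
- In the remaining case, $v(G)^+=(s,1)$. For $k\ge2$, every $\nu^i$ has an optimal basic arm. Hence either $k=1$ or $A$ misses a basic arm, and $v(A)\le(s,1)$.

This completes the induction. Every model has a suboptimal arm, so $\iota(\mathcal M_{r,k})\ge v([K])=(r,k)$. ∎

## References

[1] A. Rezaei Balef and S. Maghsudi, "Piecewise-stationary multi-objective multi-armed bandit with application to joint communications and sensing," arXiv:2302.05257, 2023.

[2] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," in *Proc. IJCNN*, 2013.

[3] M. Xu and D. Klabjan, "Pareto regret analyses in multi-objective multi-armed bandit," in *Proc. ICML*, 2023.

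[4] C. Guan and M. Xu, "Are stochastic multi-objective bandits harder than single-objective bandits?" arXiv:2604.07096, 2026.

[5] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[6] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[7] L. Besson, E. Kaufmann, O.-A. Maillard, and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," *J. Mach. Learn. Res.*, vol. 23, 2022.

[8] S. Mukherjee and O.-A. Maillard, "Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits," arXiv:1905.13159, 2019.

[9] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. AISTATS*, 2020.

[10] Y. Zhang, R. Zhu, and Q. Xie, "On the peril of (even a little) nonstationarity in satisficing regret minimization," arXiv:2603.18514, 2026.

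[11] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

[12] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] L. de Alfaro, T. A. Henzinger, and O. Kupferman, "Concurrent reachability games," *Theoret. Comput. Sci.*, vol. 386, 2007.
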